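\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\renewcommand{\phi}{\varphi}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\ensuremath{\mathbb{A}^\Delta}}
\newcommand{\KD}{\ensuremath{\mathbb{K}^\Delta}}
\newcommand{\KDk}{\ensuremath{\mathbb{K}^\Delta_k}}
\newcommand{\Kk}{\ensuremath{\mathbb{K}_k}}
\newcommand{\TAUT}{\texttt{TAUT}}
\newcommand{\MP}{\texttt{MP}}
\newcommand{\RE}{\ensuremath{\texttt{RE}\Delta}}
\newcommand{\Equ}{\ensuremath{\Delta\texttt{Equ}}}
\newcommand{\Top}{\ensuremath{\Delta\texttt{Top}}}
\newcommand{\Con}{\ensuremath{\Delta\texttt{Con}}}
\newcommand{\Dis}{\ensuremath{\Delta\texttt{Dis}}}
\newcommand{\Disk}{\ensuremath{\Delta\texttt{Dis}_k}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
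\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Neighborhood Contingency Logic:\\ Quasi-filters and the Lengths of Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how the lengths of proofs depend on the axiom \Dis\ of Fan's system \KD\ for quasi-filter frames. Length is the number of lines, all tautologies are axioms, and there is no substitution rule. We construct formulas of size $O(n)$ that are provable without \Dis, but only in $2^n$ or more lines, whereas \KD\ proves them in $O(n)$ lines. This is optimal up to the constant in the exponent. We then weaken \Dis\ to an axiom for `each of $k$ agents knows whether'. For fixed $k$, if a formula of size at most $s$ and modal depth $d\geq1$ has a proof of $s$ lines using the agents' necessity operators, then it has a proof of $O(ds^{k+1})$ lines without them, and $\Omega(s^k)$ lines may be needed. Up to constant factors, the lower bounds hold for all finite schematic axiomatizations with the same rules.
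\end{abstract}

\section{Introduction}

The only modality of contingency logic is $\Delta$, read `it is non-contingent that' or `the agent knows whether'. Fan~\cite{Fan18} interprets $\Delta$ on neighborhood models by the clause normally used for necessity, and expresses the meaning of the operator by conditions on the models. Four conditions define the \emph{quasi-filter} frames. Three of them say that the neighborhoods of a state form a Boolean algebra. The fourth, $(ws)$, corresponds to the axiom
$$\Dis\qquad \Delta\phi\to\Delta(\phi\to\psi)\vee\Delta(\neg\phi\to\chi).$$
The resulting system \KD\ proves exactly the formulas valid under Kripke semantics, so necessity is never needed for proving a theorem about contingency. Fan conjectures that the method extends to other non-normal logics.

Completeness does not tell us what such an axiomatization costs. We ask how far $(ws)$ can be weakened, and the method extended, before proofs become long. There is a natural scale for this question. Read $\Delta\phi$ as `each of $k$ agents knows whether $\phi$', an operator considered in~\cite{FGKSV}. We show that its logic \KDk\ is obtained by replacing \Dis\ with a weaker axiom \Disk. At one end of the scale is $\KD_1=\KD$. At the other is the system \A\ obtained by deleting \Dis, which is Humberstone's logic of agreement~\cite{Hum02}.

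We count the lines of Hilbert-style proofs, with all tautologies as axioms and without a substitution rule. Our results are as follows.
\begin{enumerate}
\item There are theorems $H_n$ of \A, of size $O(n)$ and modal depth one, that need at least $2^n$ lines in \A\ and only $O(n)$ lines in \KD. Every theorem of \A\ of size $s$ has a proof of $2^{O(s)}$ lines. So the worst-case length in \A\ is $2^{\Theta(s)}$, and \Dis\ gives the largest possible speed-up, up to the constant in the exponent (Sec.~\ref{sec.exp}).
\item Fix $k$. A proof of $s$ lines in the normal modal logic of $k$ agents, of a $\Delta$-formula of size at most $s$ and modal depth $d\geq1$, can be replaced by a \KDk-proof of $O(ds^{k+1})$ lines. Already for $d=1$, $\Omega(s^k)$ lines may be needed. So the exponent for eliminating necessity lies between $k$ and $k+2$ (Secs.~\ref{sec.poly} and~\ref{sec.elim}).
\item If a new axiom schema is added to \A\ in which every variable occurrence is under exactly one $\Delta$, then the system contains some \KDk, and the $H_n$ get proofs of polynomial length. However, for $k\geq7$ there are theorems of \A\ of size $O(s)$ that take $O(s)$ lines in \KD\ and $\Omega(s^{(k-1)/6})$ lines in \KDk.
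\end{enumerate}

The closest earlier work is by Hrube\v{s}~\cite{Hru07,Hru09}, who proved exponential lower bounds for $\mathbf K$ and several of its extensions. We follow his idea of counting instances of modal axioms while ignoring propositional reasoning. Je\v{r}\'abek~\cite{Jer09} extended these bounds to logics of infinite branching. They rest on monotone circuit lower bounds, and have the form $2^{s^\varepsilon}$ with $\varepsilon<1$. Since $\mathbf K$ simulates both \A\ and \KD, a lower bound inherited from $\mathbf K$ cannot separate these two systems. Our bounds concern weaker logics, use no circuit complexity, and in the case of \A\ have the optimal form. They are obtained by bottleneck counting, a method due to Haken~\cite{Hak85}. Exponential speed-ups of a system on the theorems of a subsystem have recently been obtained for linear logics~\cite{AJ26,Akb26}. Recent work on calculi for $\Delta$~\cite{SWZ26} and on bundled modalities~\cite{DY26} addresses completeness and expressivity. We know of no earlier result separating contingency systems by the lengths of their proofs.

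\section{Preliminaries}

\subsection{Language and semantics}

The language $\mathcal L_\Delta$ is given by
$$\phi::=p\mid\top\mid\neg\phi\mid(\phi\wedge\phi)\mid\Delta\phi,$$
where $p$ ranges over a countably infinite set of variables. The other Boolean connectives are defined as usual, and $\nabla$ stands for $\neg\Delta$. The \emph{size} of a formula is its number of symbols, a variable counting as one symbol. We write $[n]$ for $\{1,\dots,n\}$. A set $X$ \emph{splits} a set $A$ if both $A\cap X$ and $A\setminus X$ are nonempty.

A neighborhood model is a triple $\M=\lr{S,N,V}$ with $S\neq\emptyset$, $N:S\to2^{2^S}$ and a valuation $V$. As in~\cite{Fan18}, $\Delta\phi$ is true at $x$ iff the truth set $\phi^\M$ belongs to $N(x)$.

\begin{definition}[Agreement and quasi-filter frames]
A frame $\lr{S,N}$ is an \emph{agreement frame} if every $N(x)$ contains $S$ and is closed under binary intersections and complements. It is a \emph{quasi-filter frame} if, in addition, every $N(x)$ satisfies

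$(ws)$: if $X\in N(x)$ and $Y,Z\subseteq S$, then $X\cup Y\in N(x)$ or $(S\setminus X)\cup Z\in N(x)$.
\end{definition}

A \emph{$k$-Kripke model} is a tuple $\lr{S,R_1,\dots,R_k,V}$ with binary relations $R_a$ on $S$. Here $\Delta\phi$ is true at $x$ iff the truth set of $\phi$ splits none of the sets $R_a(x)$. This corresponds to the translation $\phi\mapsto\phi^{(k)}$ into the language with $\Box_1,\dots,\Box_k$ that fixes variables, commutes with Boolean connectives, and has
$$(\Delta\phi)^{(k)}=\bigwedge_{a\in[k]}(\Box_a\phi^{(k)}\vee\Box_a\neg\phi^{(k)}).$$

\subsection{Existing systems and results}

The system \A\ has modus ponens (\MP) and the following axiom schemas and rule.
\[\begin{array}{llll}
\TAUT&\text{all instances of tautologies}&\Top&\Delta\top\\
\Equ&\Delta\phi\lra\Delta\neg\phi&\Con&\Delta\phi\wedge\Delta\psi\to\Delta(\phi\wedge\psi)\\
\RE&\text{from }\phi\lra\psi\text{ infer }\Delta\phi\lra\Delta\psi
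\end{array}\]
It is called $(\mathbf{ECN})^\Delta$ in~\cite{Fan18b}, where it is shown to be sound and complete for agreement frames. The system \KD\ is $\A+\Dis$. It is sound and complete for quasi-filter frames, and \Dis\ defines $(ws)$~\cite{Fan18}.

The normal system \Kk\ has \TAUT, the distribution axioms $\Box_a(\alpha\to\beta)\to(\Box_a\alpha\to\Box_a\beta)$, \MP, and necessitation for each $\Box_a$. It is sound and complete for $k$-Kripke models.

\subsection{Lengths of proofs}

A proof is a sequence of formulas, and its \emph{length} is the number of these formulas. A line may be used any number of times. In statements about \KDk\ and \Kk, the implicit constants may depend on $k$.

A \emph{Boolean valuation} assigns truth values to the variables and to the formulas $\Delta\chi$, and is extended along the Boolean connectives. The instances of \TAUT\ are the formulas true under all Boolean valuations. Thus a tautological consequence of $c$ lines can be derived in $c+1$ further lines.

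All substitution instances of a fixed theorem have proofs of bounded length. Hence two systems that have the same theorems, and consist of \TAUT, \MP, \RE\ and finitely many axiom schemas, have the same proof lengths up to a constant factor. Replacing \TAUT\ by finitely many schemas cannot shorten proofs. So our lower bounds do not depend on the choice of axioms.

\begin{lemma}\label{lem.closure}
Let $\beta$ be built from $\eta_1,\dots,\eta_c$ and $\top$ with $e$ Boolean connectives, and let $\eta\lra\beta$ be a tautology. Then $\Delta\eta_1\wedge\dots\wedge\Delta\eta_c\to\Delta\eta$ has an \A-proof of length $O(e+1)$.
\end{lemma}

\begin{proof}
The formula follows tautologically from \Top, one instance of \Equ\ or \Con\ for each connective, and $\Delta\eta\lra\Delta\beta$. The last is given by \RE.
\end{proof}

\section{$k$-Quasi-filter structures}

This section extends Fan's comparison of quasi-filter and Kripke models from one agent to $k\geq1$ agents.

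\begin{definition}[$k$-quasi-filter frames]
An agreement frame is a \emph{$k$-quasi-filter frame} if every $N(x)$ satisfies

$(ws_k)$: if $X_0,\dots,X_k\in N(x)$ are pairwise disjoint, then for some $i$, all subsets of $X_i$ belong to $N(x)$.
\end{definition}

For a $k$-Kripke model $\M$, let $qf(\M)$ be the neighborhood model with the same states and valuation in which $N(x)$ consists of the sets that split no $R_a(x)$. Clearly $\M$ and $qf(\M)$ satisfy the same formulas at each state.

\begin{proposition}\label{prop.rep}
If $\M$ is a $k$-Kripke model, then $qf(\M)$ is a $k$-quasi-filter model. Every finite $k$-quasi-filter model is of this form.
\end{proposition}

\begin{proof}
The sets that split no $R_a(x)$ form a Boolean algebra. Let $X_0,\dots,X_k$ be disjoint members of it. Each $R_a(x)$ meets at most one of them, so some $X_i$ meets no $R_a(x)$. No subset of this $X_i$ splits any $R_a(x)$.

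Conversely, in a finite $k$-quasi-filter model the atoms of $N(x)$ partition $S$. An atom with two or more elements has a subset outside $N(x)$, so there are at most $k$ such atoms. Take these as the sets $R_a(x)$, and let any remaining $R_a(x)$ be empty. A set is a union of atoms iff it splits no $R_a(x)$.
\end{proof}

\section{Frame definability and axiomatizations}

The \emph{cells} of $\phi_1,\dots,\phi_k$ are the formulas
$$\theta_0=\neg\phi_1\wedge\dots\wedge\neg\phi_k,\qquad\theta_i=\neg\phi_1\wedge\dots\wedge\neg\phi_{i-1}\wedge\phi_i\quad(i\in[k]).$$
They are mutually exclusive and jointly exhaustive.

\begin{definition}[Axiomatic system \KDk]
The system \KDk\ extends \A\ with the following schema, in which $\theta_0,\dots,\theta_k$ are the cells of $\phi_1,\dots,\phi_k$:
$$\Disk\qquad\Delta\phi_1\wedge\dots\wedge\Delta\phi_k\to\bigvee_{i=0}^k\Delta(\theta_i\to\psi_i).$$
\end{definition}

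For $k=1$ this schema is \Dis. So by the next proposition, the $1$-quasi-filter frames are the quasi-filter frames.

\begin{proposition}\label{prop.def}
On agreement frames, \Disk\ defines $(ws_k)$.
\end{proposition}

\begin{proof}
Assume $(ws_k)$, and let all $\Delta\phi_i$ hold at $x$. The truth sets of the cells are disjoint members of $N(x)$. So for some $i$ the truth set of $\theta_i\wedge\neg\psi_i$ is in $N(x)$, and so is its complement.

Conversely, let $X_0,\dots,X_k\in N(x)$ be disjoint, with subsets $Y_i\subseteq X_i$ outside $N(x)$. Take variables $\phi_i$ true exactly on $X_i$ for $i\geq1$, and $\psi_i$ true exactly on $S\setminus Y_i$ for $i\geq0$. Each $\theta_i$ is true throughout $X_i$, so $\theta_i\to\psi_i$ has truth set $S\setminus Y_i\notin N(x)$.
\end{proof}

A \emph{type} for $\phi$ is an assignment $x$ of truth values to the subformulas of $\phi$ that respects the Boolean connectives. Let $\hat x$ be the conjunction of the true subformulas and the negations of the false ones. For a set $X$ of types, let $\hat X=\bigvee_{x\in X}\hat x$.

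\begin{theorem}\label{thm.comp}
A formula is a theorem of \KDk\ iff it is valid on $k$-quasi-filter frames, iff it is valid on $k$-Kripke models. It is a theorem of \A\ iff it is valid on finite agreement frames, iff it is a theorem of every \KDk.
\end{theorem}

\begin{proof}
Soundness follows from Props.~\ref{prop.rep} and~\ref{prop.def}. Let $\phi$ be unprovable in one of the systems, and let $S$ be the set of types $x$ for $\phi$ with $\hat x$ consistent. Up to provable equivalence, $X\mapsto\hat X$ preserves the Boolean operations on $2^S$. Moreover, each subformula $\chi$ is provably equivalent to $\hat X$ for $X=\{x\in S\mid x(\chi)=1\}$.

For each $x\in S$ choose a maximal consistent set $\Gamma_x$ containing $\hat x$. Put $N(x)=\{X\mid\Delta\hat X\in\Gamma_x\}$, and let the types determine the valuation. The axioms of \A\ make this an agreement model. If \Disk\ is present, then $(ws_k)$ holds by the second half of the proof of Prop.~\ref{prop.def}, with $\phi_i=\hat X_i$ and $\psi_i=\neg\hat Y_i$. By induction, a subformula $\chi$ is true at $x$ iff $x(\chi)=1$. So $\phi$ fails in this finite model.

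It remains to apply Prop.~\ref{prop.rep}, and to note that an agreement frame with $k$ states satisfies $(ws_k)$.
\end{proof}

The axioms \Disk\ are cofinal among the weak substitutes for \Dis, in the following sense. A formula is \emph{of uniform depth one} if it is a Boolean combination of formulas $\Delta\chi$ with $\Delta$-free $\chi$.

\begin{proposition}\label{prop.cofinal}
Let $\rho$ be of uniform depth one and not a theorem of \A. Then for some $k$, all instances of \Disk\ are provable in \A\ extended with the schema $\rho$.
\end{proposition}

\begin{proof}
Let $\rho$ fail at a state $x$ of a finite agreement model $\M$. List the pairs of states that lie in a common atom of $N(x)$ as $(u_0,u_0'),\dots,(u_k,u_k')$, repeating a pair if necessary to have $k\geq1$. Then $X\in N(x)$ iff $X$ splits no $\{u_i,u_i'\}$.

Let $\delta$ be an instance of \Disk, with cells $\theta_i$ and formulas $\psi_i$. For a set $X$ of states put
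$$X^*=\bigvee_{u_i\in X}(\theta_i\wedge\psi_i)\vee\bigvee_{u'_i\in X}(\theta_i\wedge\neg\psi_i).$$
Obtain $\rho^*$ from $\rho$ by substituting $V(p)^*$ for each variable $p$. The formulas $\theta_i\wedge\psi_i$ and $\theta_i\wedge\neg\psi_i$ are exclusive and exhaustive, so this substitution sends each $\Delta$-free $\chi$ to a tautological equivalent of $(\chi^\M)^*$.

Consider any state of an agreement model at which $\delta$ fails. There each $\theta_i$ is non-contingent, while $\theta_i\wedge\neg\psi_i$ and hence $\theta_i\wedge\psi_i$ are contingent. So $\Delta X^*$ holds iff all $\Delta(X^*\wedge\theta_i)$ hold, iff $X$ splits no $\{u_i,u_i'\}$, iff $X\in N(x)$. Thus $\rho^*$ fails at that state. By Thm.~\ref{thm.comp}, \A\ proves $\rho^*\to\delta$.
\end{proof}

\section{Proofs without \Dis}\label{sec.exp}

All our lower bounds use the following valuations. Let $W$ be the set of assignments of truth values to the variables. Let $\|\chi\|\subseteq W$ be the set of assignments that satisfy $\chi$ when every formula beginning with $\Delta$ is counted as true. For $\N\subseteq2^W$, let $v_\N$ be the Boolean valuation that makes all variables false and has
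$$v_\N(\Delta\chi)=1\iff\|\chi\|\in\N.$$

\begin{lemma}\label{lem.test}
If $v_\N$ falsifies the last line of a proof in \A\ or \KDk, then it falsifies an instance of a modal axiom occurring in that proof.
\end{lemma}

\begin{proof}
By induction on the proof, $\|\lambda\|=W$ for every line $\lambda$. In particular, a premise $\phi\lra\psi$ of \RE\ gives $\|\phi\|=\|\psi\|$, so $v_\N$ satisfies the conclusion. The first line falsified by $v_\N$ is therefore not obtained by \RE. Nor is it a tautology or obtained by \MP.
\end{proof}

\begin{definition}[The formulas $H_{n,m}$]
Let $n,m\geq2$. Take distinct variables $r$, $q_1,\dots,q_{n-1}$ and $p_j^b$ for $j\in[n]$, $b\in[m]$. With $q_0=\top$ and $q_n=\bot$, put
$$\gamma_j=q_{j-1}\to q_j,\qquad\alpha_j^b=r\vee(\gamma_j\wedge p_j^b),$$
$$H_{n,m}=\Big(\bigwedge_{j\in[n]}\bigvee_{b\in[m]}\Delta\alpha_j^b\Big)\to\Delta r.$$
We write $H_n$ for $H_{n,2}$.
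\end{definition}

The size of $H_{n,m}$ is $O(nm)$. The formulas $\gamma_j$ cannot all be true. However, making $q_i$ true exactly for $i<l$ falsifies only $\gamma_l$. Making $r$ false as well, we obtain:
\begin{itemize}
\item[$(*)$] For each $l\in[n]$, the variables $r,q_1,\dots,q_{n-1}$ can be set so that every $\alpha_l^b$ is false, and $\alpha_j^b$ has the value of $p_j^b$ whenever $j\neq l$.
\end{itemize}

\begin{proposition}\label{prop.short}
$H_{n,m}$ is a theorem of \A, and has a \KD-proof of length $O(nm)$.
\end{proposition}

\begin{proof}
For each $\sigma\in[m]^n$, the conjunction $\bigwedge_j\alpha_j^{\sigma_j}$ is tautologically equivalent to $r$. So \Con\ and \RE\ give $\bigwedge_j\Delta\alpha_j^{\sigma_j}\to\Delta r$. These $m^n$ formulas tautologically imply $H_{n,m}$.

In \KD, use the instance
$$\Delta\alpha_j^b\to\Delta(\alpha_j^b\to\neg r)\vee\Delta(\neg\alpha_j^b\to\gamma_j)$$
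of \Dis. The two inner implications are tautologically equivalent to $\neg r$ and $r\vee\gamma_j$, respectively. So $\Delta\alpha_j^b\to\Delta r\vee\Delta(r\vee\gamma_j)$ takes $O(1)$ lines. By Lemma~\ref{lem.closure}, $\bigwedge_j\Delta(r\vee\gamma_j)\to\Delta r$ takes $O(n)$ lines. These $nm+1$ formulas tautologically imply $H_{n,m}$.
\end{proof}

The first of these proofs treats every $\sigma$ separately. In \A\ this cannot be avoided.

\begin{theorem}\label{thm.exp}
Every \A-proof of $H_{n,m}$ contains at least $m^n$ instances of \Con. In particular, every \A-proof of $H_n$ has length at least $2^n$.
\end{theorem}

\begin{proof}
For $\sigma\in[m]^n$, let $\pi_\sigma:W\to\{0,1\}^n$ send $w$ to the truth values of $\alpha_1^{\sigma_1},\dots,\alpha_n^{\sigma_n}$ under $w$. The preimage of $(1,\dots,1)$ is $\|r\|$, and by $(*)$ every other value is attained. So $\pi_\sigma$ is onto.

Say that $U\subseteq\{0,1\}^n$ \emph{ignores} $l$ if changing the $l$-th coordinate never affects membership in $U$. Put
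$$\N_\sigma=\{\pi_\sigma^{-1}(U)\mid U\text{ ignores at least one coordinate}\}.$$
This family contains $W$ and is closed under complements, so $v_{\N_\sigma}$ satisfies \Top\ and all instances of \Equ. It contains each $\|\alpha_j^{\sigma_j}\|$, since $n\geq2$, and it does not contain $\|r\|$. So $v_{\N_\sigma}$ falsifies $H_{n,m}$. By Lemma~\ref{lem.test}, it falsifies an instance of \Con\ in the proof. It suffices to show that no instance is falsified for two different choices $\sigma,\tau$.

Suppose that $\Delta\phi\wedge\Delta\psi\to\Delta(\phi\wedge\psi)$ is falsified for $\sigma$ and for $\tau$. Then $\|\phi\|=\pi_\sigma^{-1}(U)$ and $\|\psi\|=\pi_\sigma^{-1}(U')$, where each of $U,U'$ ignores some coordinate and $U\cap U'$ ignores none.

Fix $j\in[n]$. One of the two sets, say $U$, does not ignore $j$, and so it ignores some $l\neq j$. Hence there are $z\in U$ and $z'\notin U$ that differ only at $j$ and have $z_l=z'_l=0$. By $(*)$ there are $w,w'\in W$, differing only at the variable $p_j^{\sigma_j}$, with $\pi_\sigma(w)=z$ and $\pi_\sigma(w')=z'$. Thus $w\in\|\phi\|$ and $w'\notin\|\phi\|$.

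Since $\|\phi\|\in\N_\tau$, we must have $\pi_\tau(w)\neq\pi_\tau(w')$. So $p_j^{\sigma_j}$ occurs in some $\alpha_i^{\tau_i}$, which means that $\tau_j=\sigma_j$. As $j$ was arbitrary, $\tau=\sigma$.
\end{proof}

The bound survives the addition of $\phi\to\Delta\nabla\phi$, $\Delta\phi\to\Delta\Delta\phi$ and $\nabla\phi\to\Delta\nabla\phi$, the axioms for $(b)$, $(4)$ and $(5)$ in~\cite{Fan18}. Indeed, Lemma~\ref{lem.test} keeps its proof, and $v_{\N_\sigma}$ satisfies these axioms because $\emptyset,W\in\N_\sigma$.

The theorem also applies to the classical modal systems of~\cite{Che80}. If we write $\Box$ for $\Delta$, then $\mathbf{EC}$ consists of \TAUT, \Con, \MP\ and \RE, and $\mathbf{ECN}$ adds \Top.

\begin{corollary}
With $\Box$ in place of $\Delta$, the formulas $H_n$ are theorems of $\mathbf{EC}$. They need at least $2^n$ lines in $\mathbf{EC}$ and in $\mathbf{ECN}$, and $O(n)$ lines in $\mathbf K$.
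\end{corollary}

\begin{proof}
The first proof in Prop.~\ref{prop.short} is an $\mathbf{EC}$-proof, and both systems are subsystems of \A. In $\mathbf K$, monotonicity gives $\Box\alpha_j^b\to\Box(r\vee\gamma_j)$, and we finish as in the second proof.
\end{proof}

We now show that Thm.~\ref{thm.exp} is optimal up to the constant in the exponent. The proof is by the familiar elimination of types.

\begin{theorem}\label{thm.expup}
Every theorem $\phi$ of \A\ of size $s$ has an \A-proof of length $O(s4^s)$.
\end{theorem}

\begin{proof}
We maintain a set $S$ of types for $\phi$ such that $\hat S$ has been derived. Initially $S$ consists of all types. There are at most $2^s$ of them, and $\hat S$ is a tautology. Write $|\chi|=\{y\in S\mid y(\chi)=1\}$. For $x\in S$, let $N(x)$ be the Boolean subalgebra of $2^S$ generated by the sets $|\eta|$ with $x(\Delta\eta)=1$.

Suppose that $x(\Delta\chi)=0$ but $|\chi|\in N(x)$ for some $x\in S$ and some subformula $\Delta\chi$. Then $\hat S\to(\chi\lra\beta)$ is a tautology for a disjunctive normal form $\beta$ in these formulas $\eta$, with $O(s2^s)$ connectives. By \RE\ and Lemma~\ref{lem.closure} we derive $\neg\hat x$ in $O(s2^s)$ lines. We remove $x$ from $S$ and derive the new $\hat S$.

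This happens at most $2^s$ times. At the end $S$ is nonempty, by consistency, and $\lr{S,N}$ is an agreement frame. Under the valuation given by the types, a subformula $\chi$ is true at $x$ iff $x(\chi)=1$. By soundness, $x(\phi)=1$ for all $x\in S$. So $\phi$ is a tautological consequence of $\hat S$.
\end{proof}

\section{Proofs with \Disk}\label{sec.poly}

We first compare \KDk\ with \Kk. A \KDk-proof translates into a \Kk-proof with only a constant factor more lines, since each axiom and rule can be simulated in boundedly many steps. The converse fails for $k\geq2$.

\begin{definition}[The formulas $G_{k,m}$]
Take distinct variables $q_0,\dots,q_k$ and $p_j^b$ for $j\in[k]$, $b\in[m]$. Put
$$h_j^b=\Delta p_j^b\wedge\Delta(\neg p_j^b\wedge q_j)\wedge\bigwedge_{0\leq l\leq k,\ l\neq j}\Delta(p_j^b\wedge q_l),$$
$$G_{k,m}=\Big(\bigwedge_{j\in[k]}\bigvee_{b\in[m]}h_j^b\Big)\to\bigvee_{l=0}^k\Delta q_l.$$
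\end{definition}

\begin{theorem}\label{thm.poly}
Fix $k\geq1$. The formula $G_{k,m}$ has size $O(m)$, and its translation has a \Kk-proof of length $O(m)$. It is a theorem of \KDk, but every \KDk-proof of it contains at least $m^k$ instances of \Disk.
\end{theorem}

\begin{proof}
Write $\Delta_a\chi$ for $\Box_a\chi\vee\Box_a\neg\chi$. The formula
$$\Delta_ap\wedge\Delta_a(\neg p\wedge q)\wedge\Delta_a(p\wedge q')\to\Delta_aq\vee\Delta_aq'$$
is valid, as one sees from the two cases $\Box_ap$ and $\Box_a\neg p$. Derive its $O(m)$ instances with $p=p_j^b$, $q=q_j$ and $q'=q_l$, for $l\neq j$. Together with the antecedent of $G_{k,m}^{(k)}$, they tautologically imply that for each agent $a$, at most one of $\Delta_aq_0,\dots,\Delta_aq_k$ fails. There are only $k$ agents, so for some $l$ all $\Delta_aq_l$ hold. This gives the \Kk-proof. By Thm.~\ref{thm.comp}, $G_{k,m}$ is a theorem of \KDk.

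For $\sigma\in[m]^k$ and $0\leq j\leq k$, let $A_j^\sigma$ be the set of $w\in W$ such that
\begin{itemize}
\item for $l\in[k]$, $w$ makes $p_l^{\sigma_l}$ true iff $l=j$;
\item $w$ makes $q_l$ false for all $l\neq j$.
\end{itemize}
Call these $k+1$ nonempty sets the \emph{$\sigma$-blocks}, and let $\N_\sigma$ consist of the sets that split no $\sigma$-block. This is a Boolean algebra, so $v_{\N_\sigma}$ satisfies all axioms of \A.

For $j\in[k]$, the variable $p_j^{\sigma_j}$ is constant on each block. The formulas $\neg p_j^{\sigma_j}\wedge q_j$ and $p_j^{\sigma_j}\wedge q_l$, for $l\neq j$, are false on all blocks. So $v_{\N_\sigma}$ satisfies every $h_j^{\sigma_j}$. Since $\|q_l\|$ splits $A_l^\sigma$, it falsifies $G_{k,m}$. By Lemma~\ref{lem.test}, it falsifies an instance of \Disk\ in the proof.

Let $\theta_0,\dots,\theta_k$ be the cells of this instance. The antecedent is true, so no $\|\theta_i\|$ splits a $\sigma$-block. If $\|\theta_i\|$ met no block, then $\|\theta_i\to\psi_i\|$ would include all blocks, and the consequent would be true. So each of the $k+1$ disjoint sets $\|\theta_i\|$ includes exactly one of the $k+1$ blocks.

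Suppose that the same instance is falsified for $\tau$, where $\tau_j\neq\sigma_j$. Let $w$ make all variables false, and let $w'$ make only $p_j^{\sigma_j}$ true. Then $w\in A_0^\sigma$ and $w'\in A_j^\sigma$, so they lie in different cells. But both belong to $A_0^\tau$, which no cell splits. This contradiction shows that the $m^k$ choices of $\sigma$ require distinct instances.
\end{proof}

The exponent must grow with $k$ even for theorems that need no form of \Dis. Compare the next result with the linear bound of Prop.~\ref{prop.short}.

\begin{theorem}\label{thm.interp}
Let $k\geq7$, $t=k-1$ and $n=\binom t2$. Every \KDk-proof of $H_{n,m}$ contains at least $2^{-n}m^{t/6}$ instances of \Con.
\end{theorem}

\begin{proof}
Identify $[n]$ with the edges of the complete graph on $[t]$. For $\sigma\in[m]^n$ and $u\in[t]$, let $A_u^\sigma$ be the set of assignments under which $\alpha_j^{\sigma_j}$ is false exactly for the edges $j$ at $u$. It is nonempty by $(*)$. The $\sigma$-blocks are now these $t$ sets together with $\|r\|$, so there are $k$ of them.

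If $X$ splits no $\sigma$-block, let $D_\sigma(X)$ be the set of vertices $u$ such that $X$ includes exactly one of $A_u^\sigma$ and $\|r\|$. Let $\N_\sigma$ consist of the sets $X$ that split no $\sigma$-block and have $|D_\sigma(X)|\leq t/3$. This family contains $W$ and is closed under complements. It contains each $\|\alpha_j^{\sigma_j}\|$, since $2\leq t/3$, but not $\|r\|$. So $v_{\N_\sigma}$ satisfies \Top\ and \Equ\ and falsifies $H_{n,m}$.

It also satisfies \Disk. Indeed, if the antecedent is true, then the $k+1$ cells split no block, so one cell $\theta_i$ meets none. Then $\|\theta_i\to\psi_i\|$ includes all blocks and belongs to $\N_\sigma$.

By Lemma~\ref{lem.test}, some instance $\Delta\phi\wedge\Delta\psi\to\Delta(\phi\wedge\psi)$ in the proof is falsified for $\sigma$. The set $Z=\|\phi\wedge\psi\|$ splits no $\sigma$-block, and $D=D_\sigma(Z)$ is included in $D_\sigma(\|\phi\|)\cup D_\sigma(\|\psi\|)$. So $t/3<|D|\leq2t/3$.

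Suppose that the same instance is falsified for $\tau$. Then $Z$ splits no $\tau$-block. Call an edge $j$ \emph{common} if $\sigma_j=\tau_j$. We claim that the common edges cover $D$ or cover $[t]\setminus D$. Otherwise there are $u\in D$ and $u'\notin D$ that lie on no common edge. Apply $(*)$ with $l=\{u,u'\}$. For each other edge $j$ at $u$ or $u'$, the values of $\alpha_j^{\sigma_j}$ and $\alpha_j^{\tau_j}$ can be chosen independently. For the remaining edges both can be made true. Hence $A_u^\tau$ meets both $A_u^\sigma$ and $A_{u'}^\sigma$. But $Z$ includes one of these two sets and is disjoint from the other, so it splits $A_u^\tau$, a contradiction.

There are thus at least $t/6$ common edges. So one instance is falsified for at most $2^nm^{n-t/6}$ of the $m^n$ choices, and the bound follows.
\end{proof}

\section{Eliminating necessity}\label{sec.elim}

This section shows that the exponent in Thm.~\ref{thm.poly} is optimal up to an additive constant. We adapt Kuhn's device~\cite{Kuh95}, which treats $\alpha$ as necessary when $\Delta(\alpha\vee\omega)$ holds for all $\omega$. With several agents we must first find regions that separate them, and then apply the device inside each region.

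Applying \Disk\ to all $(k+1)$-tuples of formulas $\omega$ would roughly double the exponent. We avoid this by encoding these formulas with an erasure code. The first part of the next lemma is the standard construction of expander codes (cf.~\cite{SS96}); we include a proof.

\begin{lemma}\label{lem.code}
Fix $k$, and let $s\geq1$.
\begin{enumerate}
\item There are linear forms $\omega_1,\dots,\omega_{2s}$ over $\mathbb F_2$ in $s$ unknowns, among them all the unknowns, and sets $C_1,\dots,C_s\subseteq[2s]$ of total size at most $12s$, such that $\sum_{i\in C_j}\omega_i=0$ for each $j$, and every nonempty $I\subseteq[2s]$ with $|I|\leq s/100$ meets some $C_j$ in exactly one element.
\item There is a set $\mathcal H\subseteq[2s]^{k+1}$ of size $O(s)$ that meets every product $I_0\times\dots\times I_k$ of subsets of $[2s]$ with all $|I_j|>s/100$.
\end{enumerate}
\end{lemma}

\begin{proof}
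For 1, let each $i\in[2s]$ draw six elements of $[s]$ uniformly and independently, and let $C_j$ consist of those $i$ that drew $j$. If a set $I$ of size $t$ meets no $C_j$ in exactly one element, then its $6t$ draws fall within a set of size $3t$. For $1\leq t\leq s/100$, the probability that such an $I$ exists is at most
$$\binom{2s}{t}\binom{s}{3t}\Big(\frac{3t}{s}\Big)^{6t}\leq\big(54e^4(t/s)^2\big)^t<3^{-t}.$$
These bounds sum to less than $1$, so suitable sets $C_j$ exist. The vectors in $\mathbb F_2^{2s}$ whose coordinates sum to zero on each $C_j$ form a space of dimension at least $s$. This space projects onto $\mathbb F_2^s$ on some $s$ coordinates. A linear right inverse of the projection gives the forms $\omega_i$.

For 2, choose $2(k+1)200^{k+1}s$ tuples uniformly and independently. A given product is missed with probability at most $e^{-2(k+1)s}$, and there are at most $2^{2(k+1)s}$ products.
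\end{proof}

The next lemma constructs substitutes for the necessity operators on a given finite set of formulas.

\begin{lemma}\label{lem.step}
Fix $k$. Let $\Pi$ be a \KDk-proof, and let $\Phi$ be a set of at most $s$ formulas with $\top\in\Phi$. There are formulas $B_a\alpha\in\mathcal L_\Delta$, for $a\in[k]$ and $\alpha\in\Phi$, such that $\Pi$ can be extended by $O(s^{k+1})$ lines to a proof containing all of the following:
\begin{itemize}
\item[(B1)] $B_a(\alpha\to\beta)\to(B_a\alpha\to B_a\beta)$, whenever $\alpha,\beta,\alpha\to\beta\in\Phi$;
\item[(B2)] $\Delta\alpha\lra\bigwedge_{a\in[k]}(B_a\alpha\vee B_a\neg\alpha)$, whenever $\alpha,\neg\alpha\in\Phi$;
\item[(B3)] $B_a\alpha$, whenever $\alpha\in\Phi$ is a line of $\Pi$.
\end{itemize}
\end{lemma}

\begin{proof}
Substitute the members of $\Phi$, with repetitions if necessary, for the unknowns in Lemma~\ref{lem.code}, and read addition as exclusive disjunction $\oplus$. We obtain formulas $\omega_1,\dots,\omega_{2s}$, which include all members of $\Phi$.

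The only \emph{region} of rank $0$ is $\top$. If $\theta$ is a region of rank $j$ and $\alpha\in\Phi$, then $\theta\wedge\alpha$ and $\theta\wedge\neg\alpha$ are regions of rank $j+1$. A \emph{partition} of rank $j$ is a list of $j+1$ regions obtained from the list $(\top)$ by replacing, $j$ times, a member $\theta$ with $\theta\wedge\alpha$ and $\theta\wedge\neg\alpha$ for some $\alpha\in\Phi$. Its members are exclusive and exhaustive, and have rank at most $j$. For $j\leq k$, there are $O(s^j)$ regions and partitions of rank $j$.

\medskip\noindent\emph{Step 1: a set of theorems.}
Let $T$ consist of the following formulas, where $\alpha,\beta\in\Phi$ and $i\in[2s]$, and conjunctions associate to the left.
\begin{itemize}
\item[(T0)] $\Delta\top$ and $\Delta(\top\wedge\alpha)\to\Delta\alpha$.
\item[(T1)] For each region $\theta$ of rank at most $k$, the formula $\Delta(\theta\wedge\top)\to\Delta\theta$. In addition, for each $C_j=\{i_1,\dots,i_c\}$, put $\eta_h=\theta\wedge\omega_{i_h}$, $P_0=\bot$ and $P_h=P_{h-1}\oplus\eta_h$. Include $\Delta P_0$, $\Delta P_c$, and for each $h\in[c]$ the three implications saying that any two of $\Delta P_{h-1},\Delta\eta_h,\Delta P_h$ imply the third.
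\item[(T2)] For each partition $\theta_0,\dots,\theta_k$ of rank $k$ and each $(i_0,\dots,i_k)\in\mathcal H$, the formula $\bigwedge_j\Delta\theta_j\to\bigvee_j\Delta(\theta_j\wedge\omega_{i_j})$.
\item[(T3)] For each region $\theta$ of rank less than $k$, the formulas
$$\Delta\theta\wedge\Delta\alpha\to\Delta(\theta\wedge\alpha),\qquad\Delta\theta\wedge\Delta\alpha\to\Delta(\theta\wedge\neg\alpha),$$
$$\Delta\theta\wedge\Delta(\theta\wedge\neg\alpha)\to\Delta(\theta\wedge\alpha),\qquad\Delta(\theta\wedge\alpha\wedge\omega_i)\lra\Delta(\theta\wedge\neg\neg\alpha\wedge\omega_i).$$
\item[(T4)] For each partition $\theta_1,\dots,\theta_l$ of rank less than $k$, the formula $\bigwedge_a\Delta(\theta_a\wedge\alpha)\to\Delta\alpha$.
\item[(T5)] For each region $\theta$ of rank less than $k$, whenever $\alpha\to\beta\in\Phi$, the formula $\Delta\xi_1\wedge\Delta\xi_2\wedge\Delta\xi_3\to\Delta(\theta\wedge\neg\beta\wedge\omega_i)$, where
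$$\xi_1=\theta\wedge\neg(\alpha\to\beta)\wedge\omega_i,\qquad\xi_2=\theta\wedge\neg\alpha\wedge\omega_i,\qquad\xi_3=\theta\wedge\neg\alpha\wedge\beta.$$
\item[(T6)] For each region $\theta$ of rank less than $k$, whenever $\alpha$ is a line of $\Pi$, the formula $\Delta(\theta\wedge\neg\alpha\wedge\omega_i)$.
\end{itemize}
At most $s$ pairs $\alpha,\beta$ have $\alpha\to\beta\in\Phi$. So $|T|=O(s^{k+1})$.

Each member of $T$ can be derived in $O(1)$ further lines. For (T2), apply \Disk\ with $\phi_j=\theta_j$ and $\psi_j=\neg\omega_{i_j}$. The cells are tautologically equivalent to the $\theta_j$, so \RE\ and \Equ\ give the required form. For (T6), the line $\alpha$ makes $\theta\wedge\neg\alpha\wedge\omega_i$ equivalent to $\bot$. The rest follow from Lemma~\ref{lem.closure}. Here note that $P_c$ is tautologically equivalent to $\bot$, and $\theta\wedge\neg\beta\wedge\omega_i$ to $\xi_1\vee(\xi_2\wedge\neg\xi_3)$.

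\medskip\noindent\emph{Step 2: the formulas $B_a\alpha$.}
Let $v$ be any Boolean valuation. Call a region $\theta$ \emph{quiet} if $v(\Delta(\theta\wedge\omega_i))=1$ for all $i$. Call a partition \emph{good} if each of its members $\theta$ has $v(\Delta\theta)=1$ and is not quiet. Among the good partitions of rank less than $k$, take one of greatest rank, the first in some fixed order. Write it as $\theta_1,\dots,\theta_l$, so that $l\leq k$. If there is none, put $l=0$. Define
$$b_a(\alpha)=1\iff a>l\text{ or }\theta_a\wedge\neg\alpha\text{ is quiet}.$$
This value depends only on the values under $v$ of finitely many fixed formulas. Hence there is a Boolean combination $B_a\alpha$ of those formulas with $v(B_a\alpha)=b_a(\alpha)$ for every $v$.

\medskip\noindent\emph{Step 3: verification.}
Let $v$ satisfy $T$. We first show that no partition of rank $k$ is good. For a region $\theta$ of rank at most $k$, put $I(\theta)=\{i\mid v(\Delta(\theta\wedge\omega_i))=0\}$. This set meets no $C_j$ in exactly one element. For if $i_h$ were that element, then (T1) would give $\Delta P_{h-1}$ from the left and $\Delta P_h$ from the right, and hence $\Delta\eta_h$. So if $\theta$ is not quiet, then $|I(\theta)|>s/100$. For a good partition of rank $k$, the set $\mathcal H$ would therefore meet $I(\theta_0)\times\dots\times I(\theta_k)$, contrary to (T2).

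Now $v$ satisfies (B3) by (T6). It satisfies (B1) by (T5), because $\beta$ is one of the $\omega_i$, so that $\Delta\xi_3$ is true whenever $\theta\wedge\neg\alpha$ is quiet.

Consider (B2). If $l=0$, then $\top$ is quiet, and both sides are true by (T0). Let $l\geq1$. By the last formula of (T3), the right side says that for each $a\leq l$, one of $\theta_a\wedge\neg\alpha$ and $\theta_a\wedge\alpha$ is quiet.

Suppose that $\Delta\alpha$ is true. By (T3), so are $\Delta(\theta_a\wedge\alpha)$ and $\Delta(\theta_a\wedge\neg\alpha)$. If neither region were quiet, replacing $\theta_a$ by them would give a good partition of greater rank. That rank can be neither less than $k$ nor equal to $k$, so one of them is quiet.

Conversely, suppose that the right side is true. Since $\top$ is one of the $\omega_i$, (T1) gives $\Delta(\theta_a\wedge\neg\alpha)$ or $\Delta(\theta_a\wedge\alpha)$ for each $a\leq l$. By (T3), $\Delta(\theta_a\wedge\alpha)$ is true in either case. Then $\Delta\alpha$ is true by (T4).

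Thus the conjunction of the $O(s)$ formulas (B1)--(B3) is a tautological consequence of $T$. We derive it in $|T|+1$ lines, and then each conjunct in two more.
\end{proof}

\begin{theorem}\label{thm.elim}
Fix $k\geq1$. Let $\phi\in\mathcal L_\Delta$ have size at most $s$ and modal depth $d\geq1$. If $\phi^{(k)}$ has a \Kk-proof of length at most $s$, then $\phi$ has a \KDk-proof of length $O(ds^{k+1})$, and hence of length $O(s^{k+2})$.
\end{theorem}

\begin{proof}
Let $\Sigma$ be the \Kk-proof. Let $\Psi$ consist of the formulas $\alpha,\beta,\alpha\to\beta$ from its distribution axioms, the premises of its necessitation steps, and $\chi^{(k)},\neg\chi^{(k)}$ for each subformula $\Delta\chi$ of $\phi$. Then $|\Psi|=O(s)$.

A \emph{reading} is a map from the language of \Kk\ to $\mathcal L_\Delta$ that fixes variables and $\top$ and commutes with the Boolean connectives. Readings preserve tautologies and applications of \MP. For $e=0,\dots,d$ we construct a reading $t_e$ and a \KDk-proof $\Pi_e$ containing
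\begin{itemize}
\item[(i)] $t_e(\lambda)$, for each line $\lambda$ of $\Sigma$;
\item[(ii)] $\chi\lra t_e(\chi^{(k)})$, for each subformula $\chi$ of $\phi$ of modal depth at most $e$.
\end{itemize}
Let $t_0$ send every $\Box_a\beta$ to $\top$. All formulas in (i) and (ii) are then tautologies, so $\Pi_0$ needs $O(s)$ lines.

Given $t_e$ and $\Pi_e$, apply Lemma~\ref{lem.step} to $\Pi_e$ and $\Phi=t_e[\Psi]\cup\{\top\}$. Put $t_{e+1}(\Box_a\beta)=B_at_e(\beta)$ for $\beta\in\Psi$, and $t_{e+1}(\Box_a\beta)=\top$ otherwise. The distribution axioms of $\Sigma$ become instances of (B1). By (i) for $e$, the conclusions of its necessitation steps become instances of (B3). Following $\Sigma$, we obtain (i) for $e+1$ in $O(s)$ lines.

For (ii), let $\Delta\chi$ be a subformula of depth at most $e+1$, and put $\alpha=t_e(\chi^{(k)})$. We have derived $\chi\lra\alpha$, so \RE\ gives $\Delta\chi\lra\Delta\alpha$. The right side of (B2) for $\alpha$ is $t_{e+1}((\Delta\chi)^{(k)})$. This settles the modal case, and the other cases are tautological steps. Each subformula takes $O(1)$ lines.

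Each stage adds $O(s^{k+1})$ lines. The proof $\Pi_d$ contains $t_d(\phi^{(k)})$ and $\phi\lra t_d(\phi^{(k)})$, from which $\phi$ follows.
\end{proof}

As a consequence, any new axiom of uniform depth one removes the exponential lower bound for $H_n$.

\begin{corollary}
Let $\Lambda$ extend \A\ with finitely many schemas of uniform depth one. If $\Lambda$ has the same theorems as \A, then $H_n$ needs $\Omega(2^n)$ lines in $\Lambda$. Otherwise $H_n$ has $\Lambda$-proofs of length polynomial in $n$.
\end{corollary}

\begin{proof}
The first case follows from Thm.~\ref{thm.exp}. In the second case, $\Lambda$ proves \Disk\ for some $k$ by Prop.~\ref{prop.cofinal}, and so simulates \KDk\ with a constant factor.

For each agent $a$, translate the \KD-proof of Prop.~\ref{prop.short} into \Kk, reading $\Delta$ as $\Delta_a$. The $k$ resulting formulas tautologically imply $H_n^{(k)}$, which thus has a \Kk-proof of length $O(n)$. By Thm.~\ref{thm.elim}, $H_n$ has a \KDk-proof of length $O(n^{k+1})$.
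\end{proof}

\section{Conclusion and Discussions}

We have seen that the completeness theorem for quasi-filter frames extends to groups of any fixed size, and that it has a quantitative form: necessity can be eliminated from proofs with a polynomial increase in length. This cannot be improved to a polynomial whose degree is independent of the group. For $k$ agents the optimal exponent lies between $k$ and $k+2$, and between $k$ and $k+1$ for formulas of bounded modal depth. If $(ws)$ is dropped altogether, the loss is exponential, and as large as the worst-case length of proofs allows.

Some questions remain open. The first is the exact exponent. For $k=1$ our lower bound is only linear, so we do not know whether \KD\ itself simulates $\mathbf K$ with a constant factor. The second concerns the measure of length. Our lower bounds also bound the number of symbols, but Thms.~\ref{thm.expup} and~\ref{thm.elim} bound only lines, and use large tautologies as axioms. We do not know whether Thm.~\ref{thm.elim} has an analogue for the number of symbols over a finite propositional basis. Finally, our lower bounds do not cover systems with a substitution rule.

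\end{document}
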